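# Giffen Demand for Insurance with Several Durable Goods: A Sharp Bound and Exponentially Many Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the frictionless investment, consumption and insurance model of Arandjelović, Perera, Shevchenko, Siu and Sun, a higher premium loading is found to lower both the durable holding and its coverage. We determine how far this law of demand extends. The agent has Cobb–Douglas CRRA utility with risk aversion $\gamma\neq1$ over a perishable good and $n$ durable goods, one of which suffers insurable losses. We compare loadings at which the equations for the optimal constant fractions have a solution.

For $n=1$ we prove the law for all parameters. For $n\ge2$ it fails in suitable markets, for every such preference. The least upper bound on the factor by which a higher loading can multiply coverage is
$$R=1+\frac{\omega\,|1-\gamma|}{\min\{\gamma,\;1-\beta+\beta\gamma\}},$$
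where $\beta$ is the utility weight of the perishable good and $\omega$ is the total weight of the other $n-1$ durable goods. If the market, the number of goods and the division of $\omega$ may be chosen, this bound is the only restriction, up to scale, on a finite sequence of positive coverages at increasing loadings. With $n$ goods, coverage can rise by almost the factor $R$ as many as $2^{\lfloor n/2\rfloor-1}$ times, and the maximal number of such reversals is $2^{\Theta(n)}$.

## 1. Introduction

A household whose insurance becomes more expensive is expected to buy less of it. Expected utility does not guarantee this response. Mossin (1968) showed that insurance is an inferior good under decreasing absolute risk aversion, so it might be a *Giffen good*, whose demand rises with its price. Hoy and Robson (1981) and Briys, Dionne and Eeckhoudt (1989) studied this possibility in the static model with a fixed loss. There, under constant relative risk aversion (CRRA), it requires a risk aversion above one. Hau (2008) gave necessary and sufficient conditions for general loss distributions. Eisenhauer (1997) found that insurance cannot be Giffen in a model where insurable assets are also chosen. Kubler, Selden and Wei (2013) found Giffen behaviour in the demand for a risk-free asset.

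Insured assets are often durable goods, which provide services and also serve as investments. Damgaard, Fuglsbjerg and Munk (2003) and de Matos and Silva (2014) studied consumption and investment with one such good. Arandjelović et al. (2019) added insurable Poisson losses and obtained an optimal constant-fraction strategy. One of their main conclusions is that the durable holding and the coverage both fall as the loading rises. They support it with numerical experiments and with a formula for coverage. That formula contains the durable holding, which depends on the loading only implicitly.

In this paper we prove their conclusion and then locate its limit. We keep their dynamics, contract and form of utility, and allow further durable goods that the insured event does not damage. One further good is enough to make insurance Giffen. This happens even for risk aversion below one, where the static model excludes it.

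The mechanism works through the rate of spending. A higher loading makes saving less rewarding. If $\gamma<1$, the agent spends faster and wants more of the second durable good. When the insured good hedges the price of the second good, she buys more of the insured good too, and insures the addition. If $\gamma>1$, she spends more slowly and holds less of the second good. When the two goods are substitutes as investments, the insured good takes its place.

Our main contributions are the following. All concern $\gamma\ne1$ and loadings at which the optimality equations are solvable.

1. We prove the law of demand for one durable good. For any number of goods, we bound its violation by the constant $R$, which depends only on preferences (Theorem 3.1).
2. For every $n\geq2$ and all utility weights, we construct markets in which coverage rises by any prescribed factor between $1$ and $R$ (Theorem 3.2).
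3. We show that the maximal number of reversals of demand, over markets and weights of the uninsured goods, is $2^{\Theta(n)}$. The lower bound holds with reversals of almost maximal size (Theorem 3.3).
4. Allowing any number of goods, we characterise up to scale all finite sequences of positive coverages that occur at increasing loadings (Theorem 3.4).

The literature above asks whether a Giffen effect occurs. We know of no earlier sharp bound on its size, or count of its repetitions, in a consumption and investment model. Our bound uses revealed-preference inequalities in the spirit of Afriat (1967). Exponentially complicated solution paths are known in parametric linear programming (Murty, 1980), although a variable there is always monotone in its own price. Our oscillating example adapts the recursion of sums and minima that Allamigeon, Benchimol, Gaubert and Joswig (2018) used for central paths.

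Section 2 defines the model and Section 3 states the results. Section 4 gives a numerical example, and Section 5 concludes. The proofs are in the appendices.

## 2. The model

Let $B$ be an $(n+1)$-dimensional Brownian motion, and let $N_1,N_2$ be Poisson processes with intensities $\lambda_1,\lambda_2>0$. The three processes are independent. There is a risk-free asset with rate $r$. The prices of a risky asset and of $n$ durable goods satisfy
$$
\frac{\mathrm dS(t)}{S(t-)}=\mu_S\,\mathrm dt+\sigma_0\cdot\mathrm dB-\eta(\mathrm dN_1-\lambda_1\mathrm dt),\qquad
\frac{\mathrm dP_j(t)}{P_j(t)}=\mu_j\,\mathrm dt+\sigma_j\cdot\mathrm dB .
$$
Here $\eta\in(0,1)$, $\sigma_0=(\sigma_S,0,\dots,0)$, and $\sigma_0,\dots,\sigma_n$ are linearly independent. Good $j$ depreciates at rate $\delta_j$. Each jump of $N_2$ destroys a fraction $\ell\in(0,1)$ of good 1. Coverage $q\ge0$ pays $q$ at that jump and costs $\varphi\lambda_2q$ per unit of time, where $\varphi\ge1$ is the loading.

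The agent consumes the perishable good at rate $c>0$, invests $\pi$ in the risky asset, and holds $K_j>0$ units of good $j$. Trading is costless, so her wealth follows
$$
\begin{aligned}
\mathrm dX={}&\Big(rX-c-\varphi\lambda_2q+\pi(\mu_S+\lambda_1\eta-r)+\sum_jK_jP_j(\mu_j-r-\delta_j)\Big)\mathrm dt\\
&+\Big(\pi\sigma_0+\sum_jK_jP_j\sigma_j\Big)\cdot\mathrm dB-\eta\pi\,\mathrm dN_1-(\ell K_1P_1-q)\,\mathrm dN_2 .
\end{aligned}\tag{2.1}
$$
A predictable strategy $\Pi=(c,\pi,K,q)$ is admissible if the integrals in (2.1) exist term by term, $X(t)$ and $X(t-)$ stay positive, and wealth would remain positive after either jump. The agent maximises
$$
J(\Pi)=\mathbb E\int_0^\infty e^{-\rho t}u(c,K)\,\mathrm dt,\qquad
u(c,K)=\frac{1}{1-\gamma}\Big(c^\beta\prod_{j=1}^nK_j^{b_j}\Big)^{1-\gamma}.
$$
We assume $\rho>0$, $\gamma>0$ and $\gamma\ne1$. The weights $\beta,b_1,\dots,b_n$ are positive and sum to one. For $n=1$ this is the model of Arandjelović et al. (2019).

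The parameters $r,\rho,\sigma_S,\eta,\lambda_1,\lambda_2,\ell$ are arbitrary and fixed throughout. A *market* is a choice of $\mu_S$ and $(\mu_j,\delta_j,\sigma_j)_{j=1}^n$. We write
$$
\theta=1-\gamma,\quad m=1-\beta\theta,\quad \omega=\sum_{j=2}^nb_j,\quad
b_0=\frac{\min\{\gamma,m\}}{|\theta|},\quad R=1+\frac{\omega}{b_0}.
$$
Sums over $j$ run from $1$ to $n$ unless stated otherwise. Since $m=\gamma+(1-\beta)\theta$,
$$
\frac m\theta=b_0+b_1+\omega\quad\text{if }\gamma<1,\qquad \frac m\theta=-b_0\quad\text{if }\gamma>1.\tag{2.2}
$$

## 3. Solution and comparative statics

### 3.1 Semi-explicit solution

In the reduced problem, $\pi$, $k_j$ and $q$ denote fractions of wealth. Put $\bar\sigma=\sum_jb_j\sigma_j$. The process $Z=\prod_jP_j^{-b_j}$ is a geometric Brownian motion with volatility $-\bar\sigma$ and drift
$$\mu_Z=-\sum_jb_j\big(\mu_j-\tfrac12|\sigma_j|^2\big)+\tfrac12|\bar\sigma|^2.$$
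Let $h(z)=((1-z)^\theta-1)/\theta$ for $z<1$, and let $\sigma(\pi,k)=\pi\sigma_0+\sum_jk_j\sigma_j$. Define
$$
\begin{aligned}
\Gamma_0(\pi,k)={}&r+\mu_Z+\pi(\mu_S+\lambda_1\eta-r)+\sum_jk_j(\mu_j-r-\delta_j)\\
&-\bar\sigma\cdot\sigma(\pi,k)-\frac\gamma2|\sigma(\pi,k)-\bar\sigma|^2+\lambda_1h(\eta\pi),
\end{aligned}
$$
and $\Gamma(k)=\max_{\pi<1/\eta}\Gamma_0(\pi,k)$. The function $\Gamma_0$ is strongly concave, and $\partial_\pi\Gamma_0\to-\infty$ as $\pi\uparrow1/\eta$. Hence the maximiser exists and is unique, and $\Gamma$ is smooth and strongly concave.

Insurance contributes the term
$$I(k_1,\varphi)=\lambda_2\max_{q\ge0,\ \ell k_1-q<1}\{h(\ell k_1-q)-\varphi q\}.$$
Its maximiser is $(\ell k_1-d(\varphi))^+$, where $d(\varphi)=1-\varphi^{-1/\gamma}$ is the deductible. The function $I$ is $C^1$ and is concave in $k_1$. With $W(\varphi)=\lambda_2\int_1^\varphi d(z)\,\mathrm dz$, we have
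$$
\partial_\varphi I=-\lambda_2(\ell k_1-d(\varphi))^+,\qquad
I=-\lambda_2\varphi\ell k_1+W(\varphi)\ \text{ when }\ell k_1\ge d(\varphi).\tag{3.1}
$$
Put $G(k,\varphi)=\Gamma(k)+I(k_1,\varphi)$ and $D=\rho-\theta G$. The Hamilton–Jacobi–Bellman equation and its first-order conditions reduce to
$$
\partial_jG(k,\varphi)=-\frac{b_jE}{k_j}\quad(1\le j\le n),\qquad mE=D(k,\varphi),\tag{3.2}
$$
with unknowns $k\in(0,\infty)^n$ and $E>0$. The number $E$ is total spending per unit of wealth, including the implicit rent of the durable goods.

We call $\varphi$ **regular** if (3.2) has a solution. For $n=1$, solvability is also assumed in the optimality theorems of Arandjelović et al. (2019). The solutions of (3.2) correspond exactly to the critical points in $k$ of
$$
\Phi(k,\varphi)=\sum_jb_j\log k_j-\frac m\theta\log D(k,\varphi)\quad\text{on }\{k>0,\ D>0\}.\tag{3.3}
$$

The first lemma is a standard verification result, included for completeness.

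**Lemma 1.** *At a regular loading, (3.2) has exactly one solution $(k,E)$. It is optimal to keep consumption, the risky position, the durable holdings and coverage at the following fractions of wealth:*
$$
\alpha_c=\beta E,\qquad\alpha_\pi=\arg\max\Gamma_0(\cdot,k),\qquad\alpha_j=k_j,\qquad\alpha_q=(\ell k_1-d(\varphi))^+ .
$$

**Lemma 2.** *The regular loadings form an interval, on which $(k,E)$ is continuous. It is smooth at interior points where $\alpha_q>0$.*

The next lemma lets us specify an example by its function $\Gamma$.

**Lemma 3.** *For any preferences, every strictly concave quadratic polynomial on $\mathbb R^n$ is the function $\Gamma$ of a market with $\mu_S\ge r$ and all $\delta_j>0$.*

### 3.2 The largest possible rise in coverage

Comparing $\alpha_q$ at two loadings amounts to comparing coverage at equal current wealth.

**Theorem 3.1.** *Let $\varphi<\varphi'$ be regular loadings in any market.*

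*(a) If $n=1$, then $\alpha_1(\varphi')\le\alpha_1(\varphi)$. Moreover, $\alpha_q(\varphi')<\alpha_q(\varphi)$ unless both are zero.*

*(b) If $n\ge2$, then $\alpha_1(\varphi')\le R_*\alpha_1(\varphi)$ and $\alpha_q(\varphi')\le R_*\alpha_q(\varphi)$, where*
$$
R_*=1+(R-1)\frac{\big|\sqrt{\alpha_c(\varphi')}-\sqrt{\alpha_c(\varphi)}\big|}{\sqrt{\alpha_c(\varphi')}+\sqrt{\alpha_c(\varphi)}}<R .
$$

In particular, an agent who has left the insurance market does not return at a higher regular loading. The next theorem shows that part (a) fails with a second good and that $R$ cannot be lowered.

**Theorem 3.2.** *Let $n\ge2$, and fix any $\gamma\neq1$ and any weights $\beta,b_1,\dots,b_n$.*

*(a) For all $1\le\varphi<\varphi'$, there is a market in which both loadings are regular and $\alpha_q(\varphi')>\alpha_q(\varphi)>0$.*

*(b) For every $t\in(1,R)$ and $\varphi>1$, there are $\varphi'>\varphi$ and a market in which both loadings are regular and $\alpha_q(\varphi')=t\,\alpha_q(\varphi)>0$. If $\gamma<1$, any pair $1\le\varphi<\varphi'$ may be prescribed.*

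For fixed weights with $\omega>0$, the constant $R$ tends to infinity as $\gamma\downarrow0$, to $1$ as $\gamma\to1$, and to $1+\omega/\beta$ as $\gamma\to\infty$.

### 3.3 Repeated reversals and attainable demand

For $t\ge1$, we say that demand has *$M$ reversals of size $t$* if there are regular loadings $\varphi_1<\dots<\varphi_{2M}$ with
$$\min_{i\le M}\alpha_q(\varphi_{2i})>t\max_{i\le M}\alpha_q(\varphi_{2i-1}).$$
In the next two theorems, $\gamma$, $\beta$ and $b_1$ are fixed with $\omega=1-\beta-b_1>0$. This also fixes $R$.

**Theorem 3.3.** *Let $n\ge2$.*

*(a) For every $t\in[1,R)$, there are weights $b_2,\dots,b_n$ with sum $\omega$ and a market in which demand has $2^{\lfloor n/2\rfloor-1}$ reversals of size $t$.*

*(b) For all weights and markets, demand has at most $2^{n+7}(2n+5)^4$ reversals of size $1$.*

Finally, the bound $R$ is the only restriction on successive coverages.

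**Theorem 3.4.** *For positive numbers $z_1,\dots,z_M$, the following are equivalent.*

*(i) There are $n\ge2$, weights $b_2,\dots,b_n$ with sum $\omega$, a market, regular loadings $\varphi_1<\dots<\varphi_M$ and $\kappa>0$ such that $\alpha_q(\varphi_i)=\kappa z_i$ for all $i$.*

*(ii) $z_j<Rz_i$ whenever $i<j$.*

## 4. Numerical example

We take $\gamma=1/2$, $\rho=0.03$, $\lambda_2=0.05$ and $\ell=0.5$ from the baseline of Arandjelović et al. (2019). Let $n=2$, $\beta=b_1=1/4$ and $b_2=1/2$, so that $m=7/8$ and $R=3/2$. Put $z_1=(k_1-4.16)/1.04$ and $z_2=(k_2-0.26)/1.04$, and let
$$
\Gamma=0.1626+0.02595z_1-0.0016z_2-0.0472z_1^2+0.1z_1z_2-0.053z_2^2 .
$$
This quadratic is strictly concave because $4(0.0472)(0.053)>0.1^2$. Lemma 3 therefore supplies a market. The entries below are exact, and (3.2) can be checked by substitution, using $W(1.25)=0.0025$.

| $\varphi$ | $k_1$ | $k_2$ | $E$ | $G$ | $\nabla_z\Gamma$ | $d(\varphi)$ | $\alpha_q$ |
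|---|---|---|---|---|---|---|---|
| 1 | 4.16 | 0.26 | 0.0008 | 0.0586 | $(0.02595,-0.0016)$ | 0 | 2.08 |
| 1.25 | 5.2 | 1.3 | 0.019 | 0.02675 | $(0.03155,-0.0076)$ | 0.36 | 2.24 |

The agent buys more coverage at a 25% loading than at the fair price. Her deductible rises, but her holding of the insured good rises by enough to outweigh it.

The example is not a calibration. The agent is highly leveraged, and the two durable prices have correlation close to $-1$. Theorem 3.1(b) also shows that a large rise in coverage requires a large relative change in the consumption rate.

## 5. Conclusion

The law of demand found by Arandjelović et al. (2019) holds at all regular loadings of their model, and it depends on there being only one durable good. With more goods, what remains is the bound $R$. This bound is sharp for each preference. When the number of goods is unrestricted, it characterises the attainable finite sequences of positive coverages up to scale.

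The exponential growth rate of the maximal number of reversals lies between $\sqrt2$ and $2$ per good, and we do not know its exact value. Our oscillating examples use badly conditioned covariance matrices. It would be useful to know how much smaller the effect must be when price correlations are restricted.

## Appendix A. Proofs of the auxiliary results (Lemmas 1–3)

### Proof of Lemma 1

Fix a solution of (3.2), and put $\alpha_v=\theta u(\alpha_c,k)/E>0$. As a function of the wealth fractions, define
$$
H(\tilde c,\tilde\pi,\tilde k,\tilde q)=u(\tilde c,\tilde k)+\alpha_v\Big(\Gamma_0(\tilde\pi,\tilde k)+\lambda_2h(\ell\tilde k_1-\tilde q)-\varphi\lambda_2\tilde q-\tilde c-\frac\rho\theta\Big).
$$
This function is strictly concave. By (3.2), the stated fractions satisfy its Karush–Kuhn–Tucker conditions and give $H=0$. Hence $H\le0$.

Let $Y=XZ$ and $V(y)=\alpha_vy^\theta/\theta$. By Itô's formula, the process
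$$\Xi(t)=\int_0^te^{-\rho s}u(c,K)\,\mathrm ds+e^{-\rho t}V(Y(t))$$
has drift $e^{-\rho t}Y^\theta H\le0$. Under the candidate strategy $\Pi^*$, the process $Y^\theta$ is an exponential Lévy process with $\mathbb E[e^{-\rho t}Y(t)^\theta]=Y(0)^\theta e^{-Et}$. Thus $J(\Pi^*)=V(Y(0))$, and the corresponding process $\Xi^*$ is a martingale.

If $\gamma<1$, then $\Xi$ is a nonnegative local supermartingale for every admissible $\Pi$. This gives $J(\Pi)\le V(Y(0))$.

If $\gamma>1$, we use the perturbation of Herdegen, Hobson and Jerome (2021). Since (2.1) is linear, $\Pi^\epsilon=\Pi+\epsilon\Pi^*$ is admissible from wealth $(1+\epsilon)X(0)$. We have $\epsilon^\theta V(Y^*)\le V(Y^\epsilon)\le0$, so the jumps of $V(Y^\epsilon)$ are locally bounded. The local supermartingale $\Xi^\epsilon$ dominates the martingale $\epsilon^\theta\Xi^*$ and is therefore a supermartingale. Also $\mathbb E[e^{-\rho t}V(Y^\epsilon(t))]\to0$. Hence
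$$J(\Pi)\le J(\Pi^\epsilon)\le V((1+\epsilon)Y(0)),$$
and we let $\epsilon\downarrow0$.

Two solutions of (3.2) give the same optimal value, and so the same $\alpha_v$. They maximise the same strictly concave function $H$, and therefore coincide. ∎

### Proof of Lemma 2

Let $\varphi_-<\varphi_+$ be regular, with solutions $(k^\pm,E^\pm)$, and let $\varphi$ range over $[\varphi_-,\varphi_+]$.

If $\gamma<1$, then $D$ is convex in $k$ and nondecreasing in $\varphi$. Its tangent plane at $(k^-,\varphi_-)$ gives
$$D(k,\varphi)\ge E^-\Big(\gamma+\theta\sum_jb_jk_j/k_j^-\Big).$$
Since $m/\theta>\sum_jb_j$, the superlevel sets of $\Phi$ in $(k,\varphi)$ are compact subsets of its domain. Moreover, $\Phi(k^-,\cdot)$ is bounded below.

If $\gamma>1$, then $D(k,\varphi)\le D(k,\varphi_-)$, and the right side is strongly concave. Thus $k$ and $D$ are bounded on $\{D>0\}$. Each term of (3.3) is then bounded above, so the superlevel sets are again compact. Moreover, $\Phi(k^+,\cdot)$ is bounded below, because $D(k^+,\varphi)\ge mE^+$.

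In both cases $\Phi(\cdot,\varphi)$ has a maximiser, and these maximisers lie in one compact subset of the domain. So $\varphi$ is regular. Compactness and uniqueness give continuity.

Where $\alpha_q>0$, the system (3.2) is smooth. Put $a_j=b_j/k_j$ and $\mathsf H=-\nabla^2\Gamma+E\operatorname{diag}(b_j/k_j^2)$. A vector in the kernel of the Jacobian in $(k,E)$ satisfies
$$\dot k=\mathsf H^{-1}a\,\dot E,\qquad (m-\theta E\,a^\top\mathsf H^{-1}a)\dot E=0 .$$
Since $0\le E\,a^\top\mathsf H^{-1}a\le1-\beta$, the bracket is at least $\min\{m,\gamma\}>0$. The kernel is trivial, and the implicit function theorem applies. ∎

### Proof of Lemma 3

Let the given polynomial have Hessian $-\Sigma$. Choose $\sigma_1,\dots,\sigma_n$ orthogonal to $\sigma_0$, with Gram matrix $\Sigma/\gamma$. The maximisation over $\pi$ then separates from $k$ and contributes the constant
$$\Gamma_S(\mu_S)=\max_\pi\Big\{\pi(\mu_S+\lambda_1\eta-r)-\frac\gamma2\sigma_S^2\pi^2+\lambda_1h(\eta\pi)\Big\}.$$
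This is continuous in $\mu_S$, vanishes at $\mu_S=r$, and tends to infinity with $\mu_S$.

Now $\Gamma$ is quadratic with Hessian $-\Sigma$. Take all $\delta_j$ equal to $\delta$, and fix the differences $\mu_j-\delta$ to match the linear terms. The constant term is $\Gamma_S(\mu_S)-(1-\beta)\delta$ plus a number independent of $\mu_S$ and $\delta$. It is matched by choosing first a large $\delta>0$ and then $\mu_S\ge r$. ∎

## Appendix B. Proof of the sharp bound (Theorems 3.1 and 3.2)

Let $\varphi<\varphi'$, and let $(k,E)$ and $(k',E')$ have positive entries. Define
$$
L=\lambda_2\int_\varphi^{\varphi'}(\ell k_1-d(z))^+\mathrm dz,\qquad
U=\lambda_2\int_\varphi^{\varphi'}(\ell k_1'-d(z))^+\mathrm dz .\tag{B.1}
$$
By (3.1), $L=G(k,\varphi)-G(k,\varphi')$ and $U=G(k',\varphi)-G(k',\varphi')$. To treat both regimes together, put
$$
(\bar E,\chi,\xi_j)=
\begin{cases}(E',\ E/E',\ \chi k_j'/k_j),&\gamma<1,\\ (E,\ E'/E,\ k_j'/k_j),&\gamma>1,\end{cases}
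\qquad \xi_0=\chi,
$$
and
$$
\hat U=\sum_{j=0}^nb_j(1-\xi_j),\qquad \hat L=\chi\sum_{j=0}^nb_j\Big(\frac1{\xi_j}-1\Big).
$$
In either regime, (2.2) gives
$$
\bar E\hat U=\frac m\theta(E'-E)-E\sum_{j=1}^nb_j\Big(\frac{k_j'}{k_j}-1\Big),\qquad
\bar E\hat L=\frac m\theta(E'-E)+E'\sum_{j=1}^nb_j\Big(\frac{k_j}{k_j'}-1\Big).
$$
Suppose that the two pairs solve (3.2) at $\varphi$ and $\varphi'$. Then $G(k,\varphi)-G(k',\varphi')=(m/\theta)(E'-E)$, and consequently
$$
\begin{aligned}
G(k,\varphi)+\nabla G(k,\varphi)\cdot(k'-k)-G(k',\varphi)&=\bar E\hat U-U,\\
G(k',\varphi')+\nabla G(k',\varphi')\cdot(k-k')-G(k,\varphi')&=L-\bar E\hat L .
\end{aligned}\tag{B.2}
$$

### Proof of Theorem 3.1

If $k_1'\le k_1$, all assertions follow because $d$ is strictly increasing. Suppose therefore that $w=k_1'/k_1>1$.

If $\ell k_1'\le d(\varphi)$, then $G$ and $\nabla G$ at $k'$ are the same for both loadings. The pair $(k',E')$ would then solve (3.2) at $\varphi$, contrary to uniqueness. Hence $U>0$.

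By concavity, both expressions in (B.2) are nonnegative. Since $1/\xi-1\ge1-\xi$,
$$L\ge\bar E\hat L\ge\chi\bar E\hat U\ge\chi U>0 .$$
Since $d\ge0$, (B.1) also gives $U\ge wL$. Thus $t=U/L$ satisfies
$$1<w\le t\le1/\chi .$$
Using (B.2) again, together with $U-tL=0$, we obtain
$$
0\le\hat U-t\hat L=\sum_{j=0}^nb_j(1-\xi_j)\Big(1-\frac{t\chi}{\xi_j}\Big).\tag{B.3}
$$
We bound the terms separately.

- The term $j=0$ equals $-b_0(t-1)(1-\chi)$.
- The term $j=1$ is positive only if $t\chi<\xi_1<1$. For $\gamma<1$ we have $\xi_1=\chi w\le t\chi$. For $\gamma>1$ we have $\xi_1=w>1$. So this term is nonpositive.
- Each term $j\ge2$ is at most $b_j(1-\sqrt{t\chi})^2$, because $\xi+t\chi/\xi\ge2\sqrt{t\chi}$.

Therefore
$$0<b_0(t-1)(1-\chi)\le\omega\big(1-\sqrt{t\chi}\big)^2 .$$
For $n=1$ we have $\omega=0$, a contradiction. This proves (a).

For $n\ge2$, use $0\le1-\sqrt{t\chi}<1-\sqrt\chi$ to get
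$$t<1+\frac\omega{b_0}\,\frac{1-\sqrt\chi}{1+\sqrt\chi}=R_* .$$
This bounds $w$. By (B.1), $L\le\lambda_2(\varphi'-\varphi)\alpha_q(\varphi)$ and $U\ge\lambda_2(\varphi'-\varphi)\alpha_q(\varphi')$. Hence $\alpha_q(\varphi')\le t\,\alpha_q(\varphi)$, which proves (b). ∎

### Proof of Theorem 3.2

*Step 1: interpolation.* Suppose that positive numbers $k_1,k_1',\chi,\xi_2,\dots,\xi_n$ satisfy
$$\ell k_1'>\ell k_1>d(\varphi'),\qquad \hat L>0,\qquad U/L<\hat U/\hat L .\tag{B.4}$$
We construct a market whose optimal holdings of good 1 at $\varphi$ and $\varphi'$ are $k_1$ and $k_1'$.

Set $k_j=1$ for $j\ge2$, and $\bar E=(U+L)/(\hat U+\hat L)$. This determines $k'$, $E$ and $E'$, and gives
$$\Delta:=\bar E\hat U-U=L-\bar E\hat L>0.$$
Requiring (3.2) at both loadings prescribes the values $\Gamma(k),\Gamma(k')$ and the gradients $g=\nabla\Gamma(k)$, $g'=\nabla\Gamma(k')$. The calculation (B.2) uses only these prescribed numbers. Both $I(\cdot,\varphi)$ and $I(\cdot,\varphi')$ are affine near $[k_1,k_1']$, so it reads
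$$\Gamma(k)+g\cdot(k'-k)-\Gamma(k')=\Delta=\Gamma(k')+g'\cdot(k-k')-\Gamma(k).$$
In particular, $(g-g')\cdot(k'-k)=2\Delta$. The matrix
$$
\Sigma=\frac{(g-g')(g-g')^\top}{2\Delta}+\mathrm{Id}-\frac{(k'-k)(k'-k)^\top}{|k'-k|^2}
$$
is positive definite and maps $k'-k$ to $g-g'$. Hence
$$x\mapsto\Gamma(k)+g\cdot(x-k)-\tfrac12(x-k)^\top\Sigma(x-k)$$
has both prescribed values and both prescribed gradients. Lemma 3 supplies the market.

*Step 2: choice of the data.* For $t>1$ and $\kappa>0$, put
$$\ell k_1=d(\varphi)+\kappa,\qquad\ell k_1'=d(\varphi')+t\kappa,\qquad w=k_1'/k_1.$$
The two coverages are then $\kappa$ and $t\kappa$. Take $\xi_j=\sqrt\chi$ for $j\ge2$. As $\chi\downarrow0$, the number $\hat L$ has a positive limit, and
$$
\frac{\hat U}{\hat L}\to\bar t(w):=
\begin{cases}\dfrac{b_0+b_1+\omega}{b_0+b_1/w},&\gamma<1,\\[2ex]
\dfrac{b_0+\omega-b_1(w-1)}{b_0},&\gamma>1.\end{cases}
$$
So (B.4) can be met whenever $\ell k_1>d(\varphi')$ and $U/L<\bar t(w)$.

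Fix both loadings and let $\kappa\to\infty$. Then $w\to t$ and $U/L\to t$, so it suffices that $t<\bar t(t)$. This holds for $t$ near $1$, because $\bar t(1)>1$. That proves (a). For $\gamma<1$, the inequality $t<\bar t(t)$ is equivalent to $t<R$, which proves (b) in this regime.

For $\gamma>1$ we have $\bar t(1)=R$. Given $t<R$ and $\varphi>1$, choose $\kappa$ so small that
$$\bar t\Big(\frac{d(\varphi)+t\kappa}{d(\varphi)+\kappa}\Big)>t .$$
This is possible because $d(\varphi)>0$. As $\varphi'\downarrow\varphi$, the ratio $w$ tends to the displayed argument, $U/L\to t$, and eventually $\ell k_1>d(\varphi')$. This completes (b). ∎

## Appendix C. Proofs of the results on reversals (Theorems 3.3 and 3.4)

Both constructions follow from one lemma.

**Lemma 4.** *Fix $\gamma,\beta,b_1$ with $\omega>0$. Let $M=2^\nu$ with $\nu\ge0$, let $A_1\ge\dots\ge A_M>0$, and let $\epsilon_0>0$. There are $n$, weights $b_2,\dots,b_n$ with sum $\omega$, a market, $\kappa>0$ and regular loadings $\varphi_1<\dots<\varphi_{2M}$ such that*
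$$
|\alpha_q(\varphi_{2i-1})/\kappa-A_i|<\epsilon_0,\qquad|\alpha_q(\varphi_{2i})/\kappa-RA_i|<\epsilon_0\qquad(1\le i\le M).
$$
*If all $A_i$ are equal, any $n\ge2\nu+2$ can be used.*

### Proof of Lemma 4

Let $\varsigma$ be the sign of $\theta$. We first solve an auxiliary problem on a polyhedron and then approximate it by markets.

*Step 1: a cost function with oscillating elasticity.* This step adapts the recursion of Allamigeon et al. (2018). For a large number $T$, define functions of $\tau>0$ by $f_0=1$, $g_0=\tau$ and
$$
f_j=T_j\min\{f_{j-1},g_{j-1}\},\qquad g_j=f_{j-1}+g_{j-1},\qquad T_j=T^{2^{\nu+1-j}}\qquad(1\le j\le\nu).
$$
Let $\psi=f_\nu+g_\nu$. The *test points* are $\tau_i=T^{2i-1-2M}$, for $1\le i\le2M$. We claim that $\psi$ is differentiable at each of them for large $T$, and that
$$
\lim_{T\to\infty}\frac{\tau_i\psi'(\tau_i)}{\psi(\tau_i)}=\begin{cases}0,&i\text{ odd},\\1,&i\text{ even}.\end{cases}\tag{C.1}
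$$

On $[-2M,2M]$, define $\Upsilon_0(x)=x$ and $\Upsilon_j=|\Upsilon_{j-1}|-2^{\nu+1-j}$. If $x$ is an odd integer, then every $\Upsilon_j(x)$ is odd, and hence nonzero. By induction, $g_j/f_j\sim T^{\Upsilon_j(x)}$ at $\tau=T^x$. So for large $T$ no minimum is tied, which gives differentiability.

At each stage, $f_j$ inherits the limiting elasticity of the smaller of $f_{j-1},g_{j-1}$, and $g_j$ inherits that of the larger. The limiting elasticities of $(f_j,g_j)$ are therefore $(0,1)$ if $\Upsilon_j'(x)=1$, and $(1,0)$ if $\Upsilon_j'(x)=-1$. Thus the elasticity of $\psi$ tends to $1$ where $|\Upsilon_\nu|$ is increasing, and to $0$ where it is decreasing.

By induction, $|\Upsilon_j|$ consists of $2^{j+1}$ linear pieces of length $2^{\nu+1-j}$. They run alternately down to $0$ and back up, starting downwards. For $j=\nu$, the midpoint of the $i$th piece is $2i-1-2M$. This proves (C.1).

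*Step 2: the levels.* Put $\Lambda_i=A_i$ if $\gamma<1$, and $\Lambda_i=RA_{M+1-i}$ if $\gamma>1$. Let $F$ be continuous and piecewise linear on $[0,\infty)$, with $F(0)=0$, successive slopes $\Lambda_1,\dots,\Lambda_M$, and break points $T\tau_{2i}$ for $1\le i<M$. Write its $i$th piece as $F_i+\Lambda_i\tau$. Since $\varsigma F$ is concave,
$$\varsigma F(\tau)=\min_i\varsigma(F_i+\Lambda_i\tau).$$
Each test point is at least $T$ times any break point before it. Hence, at $\tau\in\{\tau_{2i-1},\tau_{2i}\}$,
$$F'(\tau)=\Lambda_i,\qquad F(\tau)/\tau\to\Lambda_i\quad(T\to\infty).\tag{C.2}$$

*Step 3: the polyhedron.* Consider vectors
$$x=\big(y,\ Q,\ (v_j,v_j')_{j=1}^\nu,\ (\zeta_i)_{i=1}^M\big)\ge0 .$$
Define linear forms recursively by
$$f_\nu^*=g_\nu^*=Q,\qquad f_{j-1}^*=v_j+g_j^*,\qquad g_{j-1}^*=v_j'+g_j^*.$$
Let $\mathcal P$ be the set of such vectors that satisfy
$$
v_j+v_j'=T_jf_j^*\ \ (1\le j\le\nu),\qquad\sum_i\zeta_i=1,\qquad y=\sum_i\zeta_i\Lambda_i+\varsigma g_0^*,\tag{C.3}
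$$
and let $C(x)=\sum_i\zeta_iF_i+\varsigma f_0^*$. On $\mathcal P$, a bound on $Q$ bounds all coordinates.

If all $A_i$ are equal, we omit the $\zeta_i$ and replace $\sum_i\zeta_i\Lambda_i$ by $\Lambda_1$ and $\sum_i\zeta_iF_i$ by $0$. This leaves $2\nu+2$ coordinates. Further coordinates, constrained to vanish, may be added freely.

The first constraints in (C.3) give
$$
f_{j-1}^*f_{j-1}+g_{j-1}^*g_{j-1}=v_jf_{j-1}+v_j'g_{j-1}+g_j^*g_j\ \ge\ f_j^*f_j+g_j^*g_j .
$$
Hence $f_0^*+\tau g_0^*\ge Q\psi(\tau)$, and so
$$
\varsigma\big(C(x)+\tau y\big)\ge\varsigma F(\tau)+Q\psi(\tau)\qquad\text{for all }\tau>0.\tag{C.4}
$$
The derivation does not use $y\ge0$. For a given test point $\tau$ and a given $Q\geq0$, equality can be attained: put all the weight $\zeta$ on the active piece of $F$, and for $j=\nu,\dots,1$ use only the cheaper of $v_j,v_j'$. Whenever equality holds at a test point, differentiating (C.4) there gives
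$$y=F'(\tau)+\varsigma Q\psi'(\tau).\tag{C.5}$$
The point just constructed belongs to $\mathcal P$ if this number is nonnegative.

*Step 4: the auxiliary problem.* For $s>0$, consider maximising over $\mathcal P$ the function
$$
\Psi_s(x)=\begin{cases}y^{b_1}Q^\omega\,(C(x)+sy)^{-m/\theta},&\gamma<1,\\ Q^\omega\,\big((C(x)+sy)^+\big)^{b_0},&\gamma>1.\end{cases}
$$
Fix a test point $\tau$, and evaluate $F$, $\psi$ and their derivatives there.

If $\gamma<1$, put
$$Q^*=\frac{\omega F}{b_0\psi},\qquad y^*=F'+Q^*\psi',\qquad s=\tau+\frac{b_1F}{b_0y^*}.$$
By (C.4), (2.2) and the weighted inequality of arithmetic and geometric means,
$$
C(x)+sy\ \ge\ \frac F{b_0}\Big(b_0+\omega\frac Q{Q^*}+b_1\frac y{y^*}\Big)\ \ge\ \frac{Fm}{b_0\theta}\Big[\Big(\frac Q{Q^*}\Big)^\omega\Big(\frac y{y^*}\Big)^{b_1}\Big]^{\theta/m}.
$$
The point from Step 3 with $Q=Q^*$ gives equality in both places. The second inequality is strict unless $(y,Q)=(y^*,Q^*)$. So maximisers exist, and all have these first two coordinates.

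If $\gamma>1$, put
$$Q^*=\frac{\omega F}{(\omega+b_0)\psi},\qquad y^*=F'-Q^*\psi',\qquad s=\tau.$$
By (C.4), $\Psi_s\le Q^\omega((F-Q\psi)^+)^{b_0}$. The right side has its unique maximum at $Q^*$. By (C.1) and (C.2), $y^*>0$ for large $T$, so this maximum is attained in $\mathcal P$. Every maximiser has $Q=Q^*$ and equality in (C.4). By (C.5), it has $y=y^*$.

In both regimes $s/\tau$ is at least $1$ and stays bounded as $T\to\infty$. Consecutive test points have ratio $T^2$, so the corresponding values $s_1,\dots,s_{2M}$ increase for large $T$. By (C.1) and (C.2), the values of $y^*$ at $(s_{2i-1},s_{2i})$ tend to
$$(\Lambda_i,R\Lambda_i)\ \text{ if }\gamma<1,\qquad(\Lambda_i,\Lambda_i/R)\ \text{ if }\gamma>1.$$
Listed in order of increasing $\varsigma s$, they therefore tend to $A_1,RA_1,\dots,A_M,RA_M$. Fix $T$ so large that all the preceding statements hold and each error is below $\epsilon_0/2$.

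*Step 5: approximation by markets.* Write $\mathcal P=\{x\in[0,\infty)^n:\mathsf Ax=\mathsf a\}$, where $x_1=y$ and $x_2=Q$. For small $\epsilon>0$, take $b_j=\epsilon$ for $j\ge3$ and $b_2=\omega-(n-2)\epsilon$. Put
$$(\varphi_0,\kappa)=(1,1)\ \text{ if }\gamma<1,\qquad(\varphi_0,\kappa)=(2,\sqrt\epsilon)\ \text{ if }\gamma>1.$$
Identify $k$ with $x$ by $\ell k_1=d(\varphi_0)+\kappa x_1$ and $k_j=x_j$ for $j\ge2$. Let
$$\tilde D(k,\varphi)=\rho-\theta\big(\Gamma(k)-\lambda_2\varphi\ell k_1+W(\varphi)\big).$$
By (3.1), $\tilde D=D$ wherever $\ell k_1>d(\varphi)$. We define $\Gamma$ by requiring
$$
\tilde D(k,\varphi_0)=|\theta|\lambda_2\epsilon\kappa\,\big(C(x)+\varsigma\Theta_\epsilon(x)\big),\qquad
\Theta_\epsilon(x)=\epsilon^{-1}|\mathsf Ax-\mathsf a|^2+\epsilon|x|^2 .
$$
Then $\Gamma$ is an affine function minus $\lambda_2\epsilon\kappa\Theta_\epsilon$. It is a strictly concave quadratic, so Lemma 3 supplies a market. This market does not depend on $s$.

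Fix $s\in\{s_1,\dots,s_{2M}\}$, and take the loading $\varphi=\varphi_0+\varsigma\epsilon s$. It exceeds $1$ for small $\epsilon$. Integrating $\partial_\varphi\tilde D=\theta\lambda_2(\ell k_1-d)$ gives
$$
\tilde D(k,\varphi)=|\theta|\lambda_2\epsilon\kappa\,D_\epsilon(x),\qquad D_\epsilon(x)=C(x)+sx_1+\varsigma\Theta_\epsilon(x)+O(\epsilon/\kappa).
$$
The error term does not depend on $x$ and tends to zero. With $\tilde D$ in place of $D$, the function $\exp\Phi$ is a positive constant times
$$
\Psi^\epsilon(x)=x_2^{b_2}\prod_{j\ge3}x_j^{\epsilon}\times
\begin{cases}x_1^{b_1}D_\epsilon(x)^{-m/\theta},&\gamma<1,\\ \big(1+\kappa x_1/d(2)\big)^{b_1}\big(D_\epsilon(x)^+\big)^{b_0},&\gamma>1.\end{cases}
$$

Let $\mathcal S$ be the set of maximisers of $\Psi_s$ on $\mathcal P$. It is compact, since $Q=Q^*$ on it. The functions $x_1$, $x_2$ and $C+sx_1$ are positive on $\mathcal S$. Choose $\varrho>0$ so that they remain positive on the compact set
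$$\mathcal N=\{x\ge0:\operatorname{dist}(x,\mathcal S)\le\varrho\}.$$
For small $\epsilon$, the function $\Psi^\epsilon$ is continuous on $\mathcal N$. Let $x(\epsilon)$ maximise it there.

For $x^*\in\mathcal S$, the point $x^*+\epsilon(1,\dots,1)$ has $\Theta_\epsilon=O(\epsilon)$. Since $\epsilon^\epsilon\to1$, comparison with this point gives
$$\liminf_{\epsilon\downarrow0}\Psi^\epsilon(x(\epsilon))\ge\max_{\mathcal P}\Psi_s>0.\tag{C.6}$$
It follows that $\Theta_\epsilon(x(\epsilon))$ stays bounded, since otherwise $\Psi^\epsilon(x(\epsilon))$ would tend to zero along a subsequence. Hence every limit point $\bar x$ of $x(\epsilon)$ belongs to $\mathcal P$.

Deleting $\Theta_\epsilon$ can only increase $\Psi^\epsilon$. Also, $\prod_{j\ge3}x_j^\epsilon\le1+o(1)$ uniformly on $\mathcal N$. So (C.6) gives $\Psi_s(\bar x)\ge\max_{\mathcal P}\Psi_s$, that is, $\bar x\in\mathcal S$. Consequently $\operatorname{dist}(x(\epsilon),\mathcal S)\to0$ and $x_1(\epsilon)\to y^*$.

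For small $\epsilon$, (C.6) shows that all coordinates of $x(\epsilon)$ and the number $D_\epsilon(x(\epsilon))$ are positive. Thus $x(\epsilon)$ is interior to $\mathcal N$. At this point
$$\ell k_1-d(\varphi)=\kappa\big(x_1(\epsilon)+O(\epsilon/\kappa)\big)>0,$$
so $\tilde D=D$ nearby. The point is therefore a local maximiser of (3.3) and solves (3.2). By Lemma 1, $\alpha_q(\varphi)/\kappa\to y^*$. There are only finitely many values of $s$, so one small $\epsilon$ serves for all of them. ∎

### Proof of Theorem 3.3

For (a), apply Lemma 4 with $\nu=\lfloor n/2\rfloor-1$, all $A_i=1$, and $\epsilon_0$ so small that $R-\epsilon_0>t(1+\epsilon_0)$.

For (b), we use the following theorem of Khovanskii (1991, §1.4). Consider $p$ equations in $p$ real unknowns. Suppose that the $i$th is a polynomial of degree $d_i$ in the unknowns and in $l$ fixed exponentials of linear forms. Then the number of solutions with nonsingular Jacobian is at most
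$$2^{l(l-1)/2}\Big(1+\sum_id_i\Big)^l\prod_id_i.$$

Suppose that demand has $M$ reversals of size $1$. By Lemma 2 and Sard's theorem, there is a level $z>0$, strictly between the low and the high coverages, that is a regular value of $\alpha_q$. By continuity, there are at least $M$ loadings with $\alpha_q=z$ and $\alpha_q'\ne0$. Each gives a solution of
$$
\begin{aligned}
k_j\big(\partial_{k_j}\Gamma_0-\lambda_2\varphi\ell\,\mathbf 1_{\{j=1\}}\big)+b_jE&=0\qquad(1\le j\le n),\\
mE-\rho+\theta\big(\Gamma_0-\lambda_2\varphi\ell k_1+W(\varphi)\big)&=0,\\
\partial_\pi\Gamma_0&=0,\\
\ell k_1-1+\varphi^{-1/\gamma}-z&=0 .
\end{aligned}
$$

These solutions have nonsingular Jacobian. To see this, consider a kernel vector. The third line determines $\dot\pi$ from $\dot k$, since $\partial_\pi^2\Gamma_0<0$. The first two lines then linearise (3.2), whose Jacobian in $(k,E)$ is invertible by the proof of Lemma 2. So $(\dot k,\dot E)$ is $\dot\varphi$ times the derivative of the solution. The last line gives $\alpha_q'\dot\varphi=0$, and the vector vanishes.

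Take as unknowns $k$, $E$, $\log\varphi$ and $\log(1-\eta\pi)$. Take as exponentials
$$\varphi,\qquad\varphi^{-1/\gamma},\qquad1-\eta\pi,\qquad(1-\eta\pi)^{-\gamma}.$$
The function $W$ is affine in $\varphi$ and $\varphi\cdot\varphi^{-1/\gamma}$, and $h(\eta\pi)$ is affine in $(1-\eta\pi)(1-\eta\pi)^{-\gamma}$. So the first $n+1$ equations have degree at most two, and the last two have degree one. Khovanskii's theorem gives $M\le2^6(2n+5)^42^{n+1}$. ∎

### Proof of Theorem 3.4

Theorem 3.1(b) shows that (i) implies (ii).

Conversely, assume (ii). Since $R>1$, we have $z_j<R\min_{i\le j}z_i$ for every $j$. For small $\epsilon>0$, the numbers $A_j=(1-\epsilon)\min_{i\le j}z_i$ are therefore nonincreasing and satisfy $A_j<z_j<RA_j$. Repeat the last of them until their number is a power of two, and apply Lemma 4 with small $\epsilon_0$. This gives
$$\alpha_q(\varphi_{2j-1})<\kappa z_j<\alpha_q(\varphi_{2j})\qquad(1\le j\le M).$$
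By Lemma 2, each interval $(\varphi_{2j-1},\varphi_{2j})$ contains a regular loading at which $\alpha_q=\kappa z_j$. These loadings increase with $j$, which proves (i). ∎
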